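# A Short Proof of the Adaptive Wavelet Density Estimation Rates Under Independence Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Zeng (Results Math. 76:196, 2021) bounded the $L^p$ risk of a data-driven wavelet density estimator over Besov balls on $\mathbb R^d$, with and without an independence hypothesis. We give a short proof for the same estimator. Outside an unlikely event, the error is controlled by one function per resolution level, namely the smaller of the bias and the noise majorant. Hölder's inequality applied to these functions yields all the rates. We recover the published bounds except in one boundary case, where we show that they are false and determine the missing logarithmic factor exactly.

**Mathematics Subject Classification.** 42C40, 62G07, 62G20.

**Keywords.** Wavelets, Density estimation, Oracle inequality, Independence hypothesis, Besov spaces.

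## 1. Introduction

Adaptive wavelet estimation of compactly supported densities goes back to Donoho et al. [2]. Without compact support the rates deteriorate for small $p$, as shown by Juditsky and Lambert-Lacroix [5] and Reynaud-Bouret et al. [12]. Goldenshluger and Lepski [4] found the four regimes of the $L^p$ risk on $\mathbb R^d$, using pointwise selection from kernel estimators. Lepski and Willer [8] refined that analysis and extended it to indirect observations.

Cao and Zeng [1] treated a wavelet version of the selection rule. Following the work on independence structures by Lepski [6] and Rebelles [11], they also obtained faster rates for product densities.

The proofs in [1,4,8] integrate a pointwise oracle inequality by measuring the level sets of its right-hand side. A resolution has to be tuned to each height, and cut-off heights have to be chosen. In [1], the stochastic remainder also requires moment bounds with location-dependent thresholds and a separate counting argument where the density is small.

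Our proof needs none of these steps. It rests on three observations.

1. The infimum in the oracle inequality is controlled by a maximum of minima, one for each level. These minima have immediate bounds in $L^1$, $L^2$, $L^r$ and $L^\infty$, and Hölder's inequality gives the rates.
2. The deviation event remains unlikely when one observation is frozen. This makes its contribution integrable over all of $\mathbb R^d$ at once.
3. Under the independence hypothesis, the block estimators are themselves independent.

The only probabilistic inequality we quote is Bernstein's.

Several ingredients are not new. The majorants, the comparison leading to (2.3), and the use of the $L^1$ norm of the estimator come from [4]; see also [1,8]. Comparing bias and noise scale by scale is familiar from thresholding [2] and variable bandwidth selection [7]. Freezing an observation is the usual leave-one-out device.

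### 1.1. Wavelets and Besov Spaces

Let $\varphi$ be a tensor product Daubechies scaling function of class $C^m$ on $\mathbb R^d$, with compactly supported wavelets $\psi^\nu$, $1\le\nu<2^d$. Write $\varphi_{jk}=2^{jd/2}\varphi(2^j\cdot-k)$, and similarly $\psi^\nu_{jk}$. The orthogonal projection onto the $j$th scaling space is
$$P_jf(x)=\int K_j(x,y)f(y)\,dy,\qquad K_j(x,y)=\sum_{k\in\mathbb Z^d}\varphi_{jk}(x)\varphi_{jk}(y),$$
and $\int K_j(x,y)\,dy=1$. Fix a continuous, compactly supported $\Phi\ge0$ with $|K_0(x,y)|\le\Phi(x-y)$. Then
$$|K_j(x,y)|\le\Phi_j(x-y),\qquad \Phi_j:=2^{jd}\Phi(2^j\cdot).\tag{1.1}$$

For $0<s<m$ and $r,q\in[1,\infty]$ we use, as in [1], the wavelet form of the Besov norm [10]:
$$\|f\|_{B^s_{r,q}}=\|(\langle f,\varphi_{0k}\rangle)_k\|_{l_r}+\|(z_j)_{j\ge0}\|_{l_q},\qquad z_j=2^{j(s+\frac d2-\frac dr)}\|(\langle f,\psi^\nu_{jk}\rangle)_{\nu,k}\|_{l_r}.$$
Let $\mathcal F_d(M)$ be the set of densities on $\mathbb R^d$ with $\|f\|_{B^s_{r,q}}\le M$ and $\|f\|_\infty\le M$. The constants implied by $\lesssim$, $\gtrsim$ and $\sim$ never depend on $n$, $j$, $x$, the sample, or $f\in\mathcal F_d(M)$. We write $u\wedge v=\min\{u,v\}$ and $u_+=\max\{u,0\}$.

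The following bias bounds are standard.

**Lemma 1.1.** *For $f\in\mathcal F_d(M)$, put $B_j=|P_jf-f|$, $b_j=2^{js}\|B_j\|_r$ and $a=(s-\frac dr)_+$. Then*
$$\|B_j\|_1\lesssim1,\qquad \|B_j\|_\infty\lesssim2^{-ja},\qquad \|(b_j)_{j\ge0}\|_{l_q}\lesssim1 .$$

*Proof.* By (1.1), $B_j\le\Phi_j*f+f$. This gives the first bound, and the second when $a=0$.

Let $\Delta_i=P_{i+1}f-P_if$. The supports of the wavelets of one level have bounded overlap, so $\|\Delta_i\|_r\lesssim2^{-is}z_i$ and $\|\Delta_i\|_\infty\lesssim2^{-i(s-d/r)}z_i$. Since $f\in L^2$, we have $B_j\le\sum_{i\ge j}|\Delta_i|$ almost everywhere. This gives the second bound when $a>0$. It also gives $b_j\lesssim\sum_{i\ge0}2^{-is}z_{j+i}$, and hence the third bound. □

### 1.2. Wavelet Estimator and Selection Rule

We recall the estimator of [1] in lighter notation. Let $X_1,\dots,X_n$ be independent with density $f$, where $n\ge8$. For a constant $\lambda>0$, set
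$$\varepsilon=\frac{\ln n}n,\qquad J=\Big\lfloor\frac1d\log_2\frac1\varepsilon\Big\rfloor,\qquad\mathcal H=\{0,\dots,J\},\qquad\tau_j=\lambda2^{jd}\varepsilon .$$
Thus $J+1\lesssim\ln n$ and $\tau_J\sim1$. For $j\in\mathcal H$, define
$$\widehat f_j(x)=\frac1n\sum_{i=1}^nK_j(x,X_i),\qquad\widehat\sigma_j(x)=\frac1n\sum_{i=1}^n\Phi_j(x-X_i).$$
Their means are $P_jf(x)$ and $\sigma_j(x):=\Phi_j*f(x)$. The noise majorant and its empirical version are
$$U_j=\sqrt{\tau_j\sigma_j}+\tau_j,\qquad\widehat U_j=3\sqrt{\tau_j\widehat\sigma_j}+3\tau_j .$$
Put $U_j^*=\max_{i\le j}U_i$, $\widehat U^*_j=\max_{i\le j}\widehat U_i$, and
$$\widehat R_j=\max_{i\in\mathcal H}\Big[|\widehat f_{j\wedge i}-\widehat f_i|-\widehat U_{j\wedge i}-\widehat U_i\Big]_+,\qquad T_j=\widehat R_j+2\widehat U_j^*.\tag{1.2}$$
Let $j_0(x)$ minimize $T_j(x)$ over $\mathcal H$, with ties broken measurably. The estimator is
$$\widehat f_{n,d}(x)=\widehat f_{j_0(x)}(x).\tag{1.3}$$
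Throughout we assume $\lambda\ge3p\|\Phi\|_\infty$. This includes the range $\lambda>(5p+6)\|\Phi\|_\infty$ of [1].

### 1.3. Main Results

Let
$$p_1(d)=\frac{2s+d}{s+d/r},\qquad p_2(d)=\frac{r(2s+d)}d,$$
so that $1<p_1<p_2\le\infty$. The rates of [1] are expressed through
$$\alpha_n(p,d)=\begin{cases}\ln n,&p\le p_1,\\1,&p>p_1,\end{cases}\qquad
\beta(p,d)=\begin{cases}\dfrac{s(1-1/p)}{s+d-d/r},&p\le p_1,\\[2mm]\dfrac s{2s+d},&p_1<p<p_2,\\[2mm]\dfrac{sr+a(p-r)}{p(2a+d)},&p\ge p_2,\end{cases}\tag{1.4}$$
where $a=(s-d/r)_+$. The last line combines two regimes of [1]. It equals $\frac{sr}{dp}$ if $s\le\frac dr$, and $\frac{s-d/r+d/p}{2(s-d/r)+d}$ if $s>\frac dr$.

As a function of $p$, the exponent $\beta$ is continuous, increases up to $p_1$, and decreases after $p_2$. Since also $s+d-d/r\ge s$, we have
$$\beta\le\frac s{2s+d}<\frac12,\qquad\beta\le1-\frac1p,\qquad\text{and}\quad\beta<1-\frac1p\ \text{ if }p>p_1.\tag{1.5}$$
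Finally, let
$$\gamma_n(p,d)=\begin{cases}(\ln n)^{1-r/q},&p=p_2(d)\text{ and }q>r,\\1,&\text{otherwise.}\end{cases}$$

**Theorem 1.1.** *If $0<s<m$, $r,q\in[1,\infty]$ and $1<p<\infty$, then*
$$\sup_{f\in\mathcal F_d(M)}E\|\widehat f_{n,d}-f\|_p^p\lesssim\gamma_n(p,d)\,\alpha_n(p,d)\Big(\frac{\ln n}n\Big)^{\beta(p,d)p}.$$

Now fix a partition $\mathcal P$ of $\{1,\dots,d\}$, and let $D=\max_{I\in\mathcal P}|I|$. Let $\mathcal F_{\mathcal P}(M)$ consist of the densities $f(x)=\prod_{I\in\mathcal P}f_I(x_I)$ with $f_I\in\mathcal F_{|I|}(M)$, where $x_I=(x_l)_{l\in I}$. Let $\widehat f_I$ be the estimator (1.3) in dimension $|I|$, computed from the $I$-coordinates of the sample. Put $\widehat f_{n,\mathcal P}(x)=\prod_{I\in\mathcal P}\widehat f_I(x_I)$.

**Theorem 1.2.** *For the same range of $s,r,q,p$,*
$$\sup_{f\in\mathcal F_{\mathcal P}(M)}E\|\widehat f_{n,\mathcal P}-f\|_p^p\lesssim\gamma_n(p,D)\max_{I\in\mathcal P}\alpha_n(p,|I|)\Big(\frac{\ln n}n\Big)^{\beta(p,|I|)p}.$$

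These are Theorems 1.1 and 1.2 of [1], except that $\gamma_n$ is absent there. The next result shows that this factor cannot be omitted whenever it differs from $1$.

**Theorem 1.3.** *Let $q>r$, and let $M$ be a sufficiently large constant. For large $n$, the inequality of Theorem 1.1 can be reversed when $p=p_2(d)$, and that of Theorem 1.2 can be reversed when $p=p_2(D)$.*

*Remark 1.1.* In [1, (4.4)–(4.5)], a geometric sum with ratio $2^{p-p_2}$ is bounded by a multiple of its last term. At $p=p_2$ this overlooks a factor of order $\ln n$. Theorem 1.1 shows that the published claim nevertheless holds when $q\le r$. For $q=\infty$, our factor agrees with the one in the kernel bounds of [4,8]. Logarithms depending on $q$ at this boundary are known in wavelet thresholding [2,3].

*Remark 1.2.* The step leading to [1, (4.8)] integrates over $\mathbb R^d$ a maximum of functions that each depend on one block only. With two or more blocks, that integral is in general infinite. The argument in Sect. 4.2 avoids this step.

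## 2. Oracle Inequality

For $x\in\mathbb R^d$, consider the event
$$G_x=\Big\{|\widehat f_j(x)-P_jf(x)|\le U_j(x)\ \text{ and }\ |\widehat\sigma_j(x)-\sigma_j(x)|\le U_j(x)\ \text{ for all }j\in\mathcal H\Big\}.$$
The arguments of this section are deterministic, and we omit $x$ from the proofs.

**Lemma 2.1.** *On $G_x$, we have $\frac98U_j(x)\le\widehat U_j(x)\le6U_j(x)$ for all $j\in\mathcal H$.*

*Proof.* Drop the index $j$. From $\widehat\sigma\le\sigma+U\le(\sqrt\sigma+\sqrt\tau)^2$ we get $\widehat U\le3U+3\tau\le6U$.

The inequality $\sigma-U\le\widehat\sigma$ reads $(\sqrt\sigma-\frac12\sqrt\tau)^2\le\widehat\sigma+\frac54\tau$. Hence $\sqrt\sigma\le\sqrt{\widehat\sigma}+\frac53\sqrt\tau$, and $U\le\sqrt{\tau\widehat\sigma}+\frac83\tau\le\frac89\widehat U$. □

Let $S=f+\sum_{j\in\mathcal H}\widehat\sigma_j$. By (1.1), for $f\in\mathcal F_d(M)$ and every sample,
$$|\widehat f_{n,d}-f|\le S,\qquad\|S\|_1\lesssim\ln n,\qquad\|S\|_\infty\lesssim n.\tag{2.1}$$
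With the convention $U^*_{J+1}=\infty$, define
$$g_{-1}=S\wedge U_0,\qquad g_j=B_j\wedge U^*_{j+1}\quad(j\in\mathcal H).\tag{2.2}$$
Only $g_{-1}$ is random.

**Theorem 2.1.** *On $G_x$,*
$$|\widehat f_{n,d}(x)-f(x)|\le30\max_{-1\le j\le J}g_j(x).$$

*Proof.* Fix $k\in\mathcal H$ and let $B_k^*=\max_{k\le j\le J}B_j$. In $\widehat R_k$ the terms with $i\le k$ vanish. The others are at most $|P_kf-P_if|$, because $U_j\le\widehat U_j$ for all $j$. Thus $\widehat R_k\le2B_k^*$, and Lemma 2.1 gives $T_k\le2B_k^*+12U_k^*$.

For $i\le j$, (1.2) gives $|\widehat f_i-\widehat f_j|\le\widehat R_i+2\widehat U_j^*\le T_i+T_j$. Hence $|\widehat f_{j_0}-\widehat f_k|\le2T_k$. Adding $|\widehat f_k-f|\le B_k+U_k$, we obtain
$$|\widehat f_{n,d}-f|\le5B_k^*+25U_k^*.\tag{2.3}$$

Now let $\mu=\max\{U_0,g_0,\dots,g_J\}$, and take the largest $k\in\mathcal H$ with $U_k^*\le\mu$. For $k\le j\le J$ we have $U^*_{j+1}>\mu\ge g_j$, which forces $B_j=g_j\le\mu$. So (2.3) bounds the error by $30\mu$. The error is also at most $S$, so we may replace $U_0$ by $S\wedge U_0$ in this bound. □

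## 3. Two Propositions

The first proposition handles the complement of $G_x$, and the second integrates the bound of Theorem 2.1. In both, $f\in\mathcal F_d(M)$.

**Bernstein's inequality** ([9]). *If $Y_1,\dots,Y_N$ are i.i.d., $|Y_i|\le A$ and $EY_i^2\le v$, then for $t>0$,*
$$P\Big\{\Big|\sum_{i=1}^N(Y_i-EY_i)\Big|>\sqrt{2Nvt}+\tfrac43At\Big\}\le2e^{-t}.$$

**Proposition 3.1.** *Let $\pi_n=4(J+1)n^{-3p/2}$. Then $P(G_x^c\mid X_i)\le\pi_n$ for all $x$ and $i$, and*
$$\int E\big[S(x)^p\,\mathbf 1_{G_x^c}\big]\,dx\lesssim n^{-p/2}.$$

*Proof.* Fix $x$, $i$ and $j$. Take either $Y_l=K_j(x,X_l)$ for all $l$, or $Y_l=\Phi_j(x-X_l)$ for all $l$. By (1.1), $|Y_l|\le A:=2^{jd}\|\Phi\|_\infty$ and $EY_l^2\le A\sigma_j(x)$. Put
$$t=\frac{n\tau_j}{2A}\ge\frac{3p}2\ln n\ge3 .$$
Outside an event of probability at most $2n^{-3p/2}$ that is independent of $X_i$, Bernstein's inequality gives
$$\frac1n\Big|\sum_{l\ne i}(Y_l-EY_l)\Big|\le\sqrt{\tau_j\sigma_j(x)}+\tfrac23\tau_j .$$
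The omitted term contributes at most $2A/n=\tau_j/t\le\tau_j/3$. A union bound over $j$ and the two choices of $Y_l$ proves the first claim.

Now $S(x)$ is a sum of nonnegative terms, each depending on at most one observation. Conditioning each term on its observation gives $E[S(x)\mathbf 1_{G_x^c}]\le\pi_nES(x)$. By (2.1), the integral is therefore $\lesssim n^{p-1}\pi_n\ln n\lesssim n^{-p/2}$. □

We shall use Hölder's inequality in the form
$$\|g\|_p\le\prod_i\|g\|_{u_i}^{\theta_i}\qquad\text{if }\ \theta_i\ge0,\quad\sum_i\theta_i=1,\quad\sum_i\frac{\theta_i}{u_i}=\frac1p.\tag{3.1}$$

**Proposition 3.2.** *With $\beta=\beta(p,d)$, for every sample,*
$$\sum_{j=-1}^J\|g_j\|_p^p\lesssim\gamma_n(p,d)\,\alpha_n(p,d)\,\varepsilon^{\beta p}.$$

*Proof.* For any function $w\ge0$ and any $j\in\mathcal H$,
$$(w\wedge U_j^*)^2\le2\sum_{i\le j}\tau_i\sigma_i+2\tau_jw .$$
Since $\|\sigma_i\|_1+\|\sigma_i\|_\infty\lesssim1$ and $\sum_{i\le j}\tau_i\lesssim\tau_j\lesssim1$, we have
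$$\|w\wedge U_j^*\|_2^2\lesssim\tau_j(1+\|w\|_1),\qquad\|U_j^*\|_\infty\lesssim\tau_j^{1/2}.\tag{3.2}$$

By (2.1) and (3.2), $\|g_{-1}\|_1\lesssim\ln n$, $\|g_{-1}\|_2^2\lesssim\varepsilon\ln n$ and $\|g_{-1}\|_\infty\lesssim\varepsilon^{1/2}$. Interpolate between the first two bounds if $p\le2$, and between the last two if $p\ge2$. With (1.5), this gives
$$\|g_{-1}\|_p^p\lesssim\varepsilon^{(p-1)\wedge(p/2)}\ln n\lesssim\alpha_n(p,d)\,\varepsilon^{\beta p}.$$

For $j\in\mathcal H$, Lemma 1.1 and (3.2) give
$$\|g_j\|_1\lesssim1,\qquad\|g_j\|_r\le b_j2^{-js}\lesssim2^{-js},\qquad\|g_j\|_u\lesssim(2^{jd}\varepsilon)^{1/2}\quad(2\le u\le\infty).\tag{3.3}$$
When $j=J$, the last bound holds because $g_J=B_J$ is bounded in $L^1$ and $L^\infty$, and $2^{Jd}\varepsilon\sim1$. It remains to choose the weights in (3.1).

(i) *The case $p\le p_1$.* Use the exponents $r,\,2,\,1$ with the weights $\frac{d\beta}s,\ 2\beta,\ 1-\frac{(2s+d)\beta}s$. These weights are nonnegative by (1.5), and
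$$\sum_i\frac{\theta_i}{u_i}=1-\frac{\beta(s+d-d/r)}s=\frac1p .$$
Hence $\|g_j\|_p\lesssim2^{-jd\beta}(2^{jd}\varepsilon)^\beta=\varepsilon^\beta$. Summing the $p$th powers over $\mathcal H$ gives $\lesssim\varepsilon^{\beta p}\ln n$.

(ii) *The case $p_1<p<p_2$.* This condition says exactly that
$$\frac\theta r<\frac1p<\frac\theta r+\frac{1-\theta}2$$
holds at $\theta=\theta_0:=\frac d{2s+d}$. It therefore holds at $\theta=\theta_0\pm2\delta\in(0,1)$ for some small $\delta>0$. For each of these two values, $\frac1p=\frac\theta r+\frac{1-\theta}u$ with some $u\in(2,\infty)$. Writing $\rho_j=2^{j(2s+d)}\varepsilon$, we get
$$\|g_j\|_p\lesssim2^{-js\theta}(2^{jd}\varepsilon)^{(1-\theta)/2}=\varepsilon^\beta\rho_j^{(\theta_0-\theta)/2}.$$
Thus $\|g_j\|_p^p\lesssim\varepsilon^{\beta p}\min\{\rho_j^{\delta p},\rho_j^{-\delta p}\}$. Since $(\rho_j)$ is a geometric sequence, the sum over $j$ is $\lesssim\varepsilon^{\beta p}$.

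(iii) *The case $p\ge p_2$.* Here $r<p$. Put $y_j=2^{j(2a+d)}\varepsilon$. By Lemma 1.1 and (3.3), $\|g_j\|_\infty\lesssim2^{-ja}(y_j\wedge1)^{1/2}$. Since $sr+a(p-r)=(2a+d)\beta p$,
$$\|g_j\|_p^p\le\|g_j\|_r^r\,\|g_j\|_\infty^{p-r}\lesssim\varepsilon^{\beta p}\,b_j^r\min\{y_j^\kappa,y_j^{-\beta p}\},$$
where
$$\kappa=\frac{p-r}2-\beta p=\frac{d(p-p_2)}{2(2a+d)} .$$
If $p>p_2$, then $\kappa>0$, and the sum over $j$ is $\lesssim\varepsilon^{\beta p}$ as in (ii). If $p=p_2$, the minimum is at most $1$, and
$$\sum_{j\in\mathcal H}b_j^r\le(J+1)^{(1-r/q)_+}\|(b_j)\|_{l_q}^r\lesssim\gamma_n(p,d).\qquad\square$$

## 4. Proofs

### 4.1. Proof of Theorem 1.1

Use Theorem 2.1 on $G_x$ and (2.1) on its complement:
$$E\|\widehat f_{n,d}-f\|_p^p\le30^p\,E\sum_{j=-1}^J\|g_j\|_p^p+\int E\big[S(x)^p\mathbf 1_{G_x^c}\big]\,dx .$$
Propositions 3.1 and 3.2 finish the proof, since $n^{-p/2}\le\varepsilon^{\beta p}$ by (1.5). □

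### 4.2. Proof of Theorem 1.2

Enumerate the blocks as $I_1,\dots,I_k$ and telescope:
$$\widehat f_{n,\mathcal P}-f=\sum_{i=1}^k\widehat f_{I_1}\otimes\dots\otimes\widehat f_{I_{i-1}}\otimes(\widehat f_{I_i}-f_{I_i})\otimes f_{I_{i+1}}\otimes\dots\otimes f_{I_k}.$$
Because $f$ is a product density, the estimators $\widehat f_{I_1},\dots,\widehat f_{I_k}$ are independent. By Fubini's theorem, the expected $p$th power of the $L^p$ norm of the $i$th term equals
$$\prod_{l<i}E\|\widehat f_{I_l}\|_p^p\cdot E\|\widehat f_{I_i}-f_{I_i}\|_p^p\cdot\prod_{l>i}\|f_{I_l}\|_p^p .$$
We have $\|f_I\|_p^p\le M^{p-1}$, so $E\|\widehat f_I\|_p^p\lesssim1$ by Theorem 1.1. Applying that theorem to the middle factor gives
$$E\|\widehat f_{n,\mathcal P}-f\|_p^p\lesssim\max_{I\in\mathcal P}\gamma_n(p,|I|)\,\alpha_n(p,|I|)\,\varepsilon^{\beta(p,|I|)p}.$$
If $|I|<D$ and $\gamma_n(p,|I|)\ne1$, then $\beta(p,|I|)=\frac s{2s+|I|}>\beta(p,D)$ by (1.5). Such a term is dominated by that of a largest block, so only $\gamma_n(p,D)$ is needed. □

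### 4.3. Proof of Theorem 1.3

This subsection plays no part in the upper bounds. We spread a perturbation over about $\ln n$ levels, as is usual at this boundary (cf. [3]), and keep it too small for the selection rule to detect.

First consider Theorem 1.1 with $q>r$ and $p=p_2(d)$. Then $\alpha_n=1$ and $\beta p=\frac{p-r}2=\frac{sr}d$.

*Step 1: the density.* Let $Q=[0,1]^d$. Choose a cube $Q'\supset Q$ containing the support of $\Phi_j(x-\cdot)$ for all $x\in Q$ and $j\ge0$. Fix a smooth, compactly supported density $f_0$ equal to a constant $c_0>0$ on $Q'$. Then $P_jf_0=c_0$ on $Q$.

Fix $0<\eta<\min\{\frac sd,\frac d{r(2s+d)}\}$. With $\rho_j=2^{j(2s+d)}\varepsilon$ as before, put
$$\Lambda=\{j:\ n^\eta\le\rho_j\le n^{2\eta}\},\qquad L=|\Lambda|\sim\ln n,\qquad N_j=\big\lfloor L^{-r/q}\,2^{jd}\rho_j^{-r/2}\big\rfloor .$$
Since $2^{jd}=(\rho_j/\varepsilon)^{d/(2s+d)}$, we have, uniformly in $j\in\Lambda$,
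$$N_j\to\infty,\qquad2^{jd}\varepsilon\to0,\qquad L2^{-j}\to0,\qquad LN_j2^{-jd}\to0 .$$

Cut $Q$ into $L$ slabs of width $1/L$, one for each $j\in\Lambda$. By the last two limits, for large $n$ the $j$th slab contains $N_j$ pairwise disjoint supports of wavelets $\psi^1_{jk}$, indexed by $k\in\mathcal K_j$. For a constant $c\in(0,1]$ to be chosen, let
$$h=c\sqrt\varepsilon\sum_{j\in\Lambda}\sum_{k\in\mathcal K_j}\psi^1_{jk},\qquad f=f_0+h .$$

Then $\int h=0$ and $\|h\|_\infty\to0$. The numbers $z_j$ associated with $h$ are at most $cL^{-1/q}$ on $\Lambda$ and vanish elsewhere, so $\|h\|_{B^s_{r,q}}\le1$. Hence $f\in\mathcal F_d(M)$ for a fixed $M$ and all large $n$, and $f\ge c_0/2$ on $Q'$. Since $dp=r(2s+d)$,
$$\|h\|_p^p\sim\sum_{j\in\Lambda}N_j2^{-jd}(2^{jd}\varepsilon)^{p/2}\sim L^{1-r/q}\varepsilon^{(p-r)/2}.\tag{4.1}$$

*Step 2: the estimator misses $h$.* Let $x\in Q$ and $j\in\mathcal H$. The function $P_jh$ consists of the terms of $h$ with level below $j$, so
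$$|P_jf(x)-c_0|\le c\|\psi^1\|_\infty(2^{jd}\varepsilon)^{1/2}.$$
Also $\sigma_j(x)\ge\frac{c_0}2\|\Phi\|_1$. We can therefore fix $c$ so small that $|P_jf(x)-c_0|\le U_j(x)/8$ for all such $x$ and $j$.

On $G_x$, Lemma 2.1 now gives $|\widehat f_j(x)-c_0|\le\widehat U_j(x)$ for every $j\in\mathcal H$. Thus $\widehat R_0(x)=0$, and
$$|\widehat f_{n,d}(x)-c_0|\le\widehat U_{j_0}(x)\le\tfrac12T_{j_0}(x)\le\tfrac12T_0(x)=\widehat U_0(x)\le6U_0(x)\lesssim\sqrt\varepsilon .$$
By Proposition 3.1, $P(G_x)\ge\frac12$ for large $n$. Since $f=c_0+h$ on $Q$, integration over $Q$ gives
$$\|h\|_p^p\lesssim E\|\widehat f_{n,d}-f\|_p^p+\varepsilon^{p/2}.$$
Together with (4.1), this yields the required bound
$$E\|\widehat f_{n,d}-f\|_p^p\gtrsim(\ln n)^{1-r/q}\varepsilon^{sr/d}.\tag{4.2}$$

*Step 3: products.* Let $p=p_2(D)$, and suppose that $\mathcal P$ has at least two blocks. For $\ell<D$ we have $p<p_2(\ell)$, so $\beta(p,\ell)$ is given by one of the first two lines of (1.4). Both exceed $\frac s{2s+D}$; for the first line this follows from $p>p_1(D)$. Hence the maximum in Theorem 1.2 is of order $\varepsilon^{sr/D}$.

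Put the density of Step 1 on one block $I$ of size $D$, and fixed smooth, compactly supported densities on the other blocks. Let $F$ be the product of the latter, and $\widehat F$ its product estimator. Theorem 1.2 with $q=1$ gives $E\|\widehat F-F\|_p^p\lesssim\varepsilon^{sr/D}$. In particular, $E\|\widehat F\|_p^p\gtrsim1$ for large $n$. The identity
$$(\widehat f_I-f_I)\otimes\widehat F=(\widehat f_{n,\mathcal P}-f)-f_I\otimes(\widehat F-F)$$
and independence give
$$E\|\widehat f_I-f_I\|_p^p\lesssim E\|\widehat f_{n,\mathcal P}-f\|_p^p+\varepsilon^{sr/D}.$$
The claim follows from (4.2) in dimension $D$, because $(\ln n)^{1-r/q}\to\infty$. □
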